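\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\DR}{\mathrm{DR}}
\newcommand{\PoD}{\mathrm{PoD}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{A Short Proof of the Approximation Theorem\\ for Connected Subgraph Defense Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a connected subgraph defense game, attackers choose vertices of a connected graph with $n\ge2$ vertices, and a defender tries to catch them by choosing a connected set of $\lambda$ vertices. Akrida, Deligkas, Melissourgos and Spirakis proved that one can find, in linear time, a defense strategy whose defense ratio is at most $2+\frac{\lambda-3}{n}$ times the equilibrium ratio. We give a short, self-contained proof, with a simpler algorithm and the factor $2-\frac2n$. The algorithm deletes the leaves of a spanning tree one at a time, and its guarantee follows from a single counting inequality. That inequality is tight, so it also determines the Price of Defense of connected $n$-vertex graphs: for $\lambda<n$ it equals $\lfloor 2(n-1)/\lambda\rfloor$ if $\lambda$ is even and $\lfloor 2n/(\lambda+1)\rfloor$ if $\lambda$ is odd.
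\end{abstract}

\section{Introduction}

A security tool that can inspect only part of a network has to randomize, or an intruder will simply strike elsewhere. Two questions arise: how quickly a good random inspection can be found, and how much protection it can offer on the least favorable network.

\paragraph{The Network Security Game.}
Akrida, Deligkas, Melissourgos and Spirakis~\cite{ADMS} studied these questions through \emph{Connected Subgraph Defense (CSD) games}. Each of $k$ attackers picks a vertex of a graph $G=(V,E)$ with $n$ vertices. The defender picks a connected set of $\lambda$ vertices and catches the attackers inside it. Her performance is measured by the \emph{defense ratio}, which is $k$ divided by the expected number of attackers caught.

Finding a best defense is NP-hard even on trees~\cite[Theorem~5]{ADMS}. The main positive result for arbitrary $\lambda$, and the subject of this paper, is the approximation theorem~\cite[Theorem~6]{ADMS}. It provides, in time $O(|E|)$, a defense strategy whose ratio against any attack is at most $2+\frac{\lambda-3}{n}$ times the equilibrium ratio. The theorem tacitly assumes that $G$ is connected, since the algorithm starts from a spanning tree, and that $n\ge2$, since the factor vanishes for $n=1$. We make these two assumptions throughout.

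\subsection{Our results}

We prove the approximation theorem for all $1\le\lambda\le n$, using a different algorithm with the same running time (Theorem~\ref{thm:approx}). Our factor is $2-\frac2n$, which equals the original one for $\lambda=1$ and is smaller for every other $\lambda$.

As in~\cite{ADMS}, the defender plays uniformly over a cover of $G$ by connected sets, and the work lies in finding a small cover. The original proof fills the sets during a depth-first search and completes the last one with a second search. It then bounds the number of sets containing each vertex by the degree of that vertex, with up to $\lambda-1$ exceptions.

Our proof needs no control of overlaps or degrees. Neighboring sets are merged whenever their union has at most $\lambda$ vertices, and otherwise the larger one joins the cover. Each such overflow disposes of at least $\lambda/2$ vertices, and the last overflow needs $\lambda+1$ vertices in order to happen. For $\lambda<n$, the number $m$ of sets in the cover therefore satisfies
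\[
(m-2)\ceil{\lambda/2}+\lambda+1\le n .
\]
This bound on $m$ is attained for all $n>\lambda$. As a result we obtain the exact Price of Defense of connected graphs (Theorem~\ref{thm:pod}), which~\cite[Corollary~5]{ADMS} places between $\floor{\frac{2(n-1)}{\lambda+1}}$ and $\frac{2n-3}{\lambda}+1$ for $2\le\lambda<n$. No result of~\cite{ADMS} is used in our proofs.

\subsection{Related work}

The case $\lambda=2$ of the game goes back to Mavronicolas et al.~\cite{MMPPS}. The closest work is~\cite{ADMS}, and we know of no other published proof of its approximation theorem. From it we take the uniform strategy over a cover of a spanning tree, the comparison with $n/\lambda$, and the statement of Lemma~\ref{lem:value}. The trees in our lower bound are also essentially those of~\cite[Theorem~7]{ADMS}; the new part of Theorem~\ref{thm:pod} is the matching upper bound. Bounding the value of a game by a cover on one side and by far-apart vertices on the other is standard in patrolling games~\cite{AMP}.

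Cutting a tree into pieces from the leaves upwards is a classical idea. Kundu and Misra~\cite{KM} partition a tree into subtrees of bounded weight by detaching the heaviest branches at an overloaded vertex. Disjoint pieces do not suffice here, since a star would need $n-\lambda+1$ of them. Pieces that may share a vertex, and that use at least about half of their capacity, appear in the tree cover algorithms of Even et al.~\cite{EGKRS} and of Khani and Salavatipour~\cite{KS}. Our merging rule is a variant of these ideas, arranged so that the vertex count is sharp.

A second classical tool is to split a tour into segments, as in Frederickson, Hecht and Kim~\cite{FHK}; tours also serve as patrolling strategies~\cite{ABLP}. At the end of Section~\ref{sec:approx} we note that tour splitting gives another quick route to the original factor, with a count too weak for Theorem~\ref{thm:pod}.

\section{Preliminaries}

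\paragraph{The game.}
Fix a connected graph $G=(V,E)$ with $n\ge2$ vertices, and integers $k\ge1$ and $1\le\lambda\le n$. A vertex set is \emph{connected} if it induces a connected subgraph, and a \emph{$\lambda$-subgraph} is a connected set of exactly $\lambda$ vertices. A \emph{defense strategy} is a probability distribution over the $\lambda$-subgraphs, and an \emph{attack strategy} is a probability distribution over $V$.

\paragraph{Payoffs and strategy profiles.}
A \emph{profile} $S$ consists of one defense strategy and $k$ attack strategies, sampled independently. An attacker is caught if her vertex lies in the defender's set. Each attacker minimizes her probability of being caught. The defender maximizes the \emph{defense value}, that is, the expected number of attackers caught. A profile is an \emph{equilibrium} if no player gains by changing only her own strategy. Every finite game has one~\cite{Nash}.

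\begin{definition}[Defense Ratio]
The \emph{defense ratio} $\DR(G,S)$ is $k$ divided by the defense value of $S$. Division by zero gives $\infty$.
\end{definition}

\begin{definition}[MaxMin Probability]
Given a defense strategy, let $p_v$ be the probability that the chosen set contains $v$. We write $p^*(G)$ for the largest value of $\min_{v\in V}p_v$ over all defense strategies.
\end{definition}

Every defense strategy has $\sum_{v}p_v=\lambda$, and hence
\begin{equation}\label{eq:avg}
p^*(G)\le \lambda/n .
\end{equation}

\begin{definition}[Price of Defense]
For given $n$ and $\lambda$, the \emph{Price of Defense} $\PoD(\lambda)$ is the largest defense ratio of an equilibrium on a connected graph with $n$ vertices.
\end{definition}

\section{Nash equilibria}

We need only one fact about the game.

\begin{lemma}\label{lem:value}
Let $S$ be a profile and let $p'=\min_v p_v$. Then $\DR(G,S)\le 1/p'$. If $S$ is an equilibrium, then $p'=p^*(G)$ and $\DR(G,S)=1/p^*(G)$.
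\end{lemma}

\begin{proof}
Every attacker is caught with probability at least $p'$, so the defense value is at least $kp'$. In an equilibrium the attackers use only vertices with $p_v=p'$, so the value is exactly $kp'$. The defender could secure at least $kp^*(G)$ by switching to a strategy that attains $p^*(G)$. Thus $p'\ge p^*(G)$, and the reverse inequality holds by definition.
\end{proof}

The characterization of equilibria in~\cite[Theorem~1]{ADMS} follows at once. It says that $S$ is an equilibrium if and only if (i) $p'=p^*(G)$, (ii) the attackers use only vertices with $p_v=p^*(G)$, and (iii) the defender uses only $\lambda$-subgraphs with the largest expected number of attackers. Indeed, (i) is necessary by the lemma, and given (i), conditions (ii) and (iii) say exactly that everyone plays a best response.

\section{Approximation algorithm for $p^*(G)$}\label{sec:approx}

Algorithm~\ref{alg} shrinks a spanning tree to a single vertex. Each remaining vertex $v$ holds a set $B_v\subseteq V$, called its \emph{bag}.

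\begin{algorithm}[h]
\caption{\textsc{Merge, or record the larger bag}}\label{alg}
\begin{enumerate}
\item Find a spanning tree $T$ of $G$. Set $T'\gets T$, and $B_v\gets\{v\}$ for all $v\in V$.
\item While $T'$ has an edge, take a leaf $v$ of $T'$ and its neighbor $u$, and do the following.
\begin{itemize}
\item[(a)] If $|B_u|+|B_v|\le\lambda$, set $B_u\gets B_u\cup B_v$.
\item[(b)] Otherwise, if $|B_v|\ge|B_u|$, record $B_v$.
\item[(c)] Otherwise, record $B_u$ and then set $B_u\gets\{u\}\cup B_v$.
\end{itemize}
In all three cases, delete $v$ from $T'$.
\item Record the bag of the last vertex of $T'$.
\item Extend each recorded set to a $\lambda$-subgraph by adding neighboring vertices. Return the defense strategy that picks a uniformly random entry of the resulting list $L_1,\dots,L_m$ (repeated entries are allowed).
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cover}
The $m$ recorded sets are connected, have at most $\lambda$ vertices each, and cover $V$. If $\lambda<n$, then
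\begin{equation}\label{eq:count}
(m-2)\ceil{\lambda/2}+\lambda+1\le n .
\end{equation}
\end{lemma}

\begin{proof}
At all times, the bags of the vertices of $T'$ are disjoint connected sets of size at most $\lambda$, and each contains its owner. This persists in each iteration, because the edge $uv$ joins the two sets united in (a) or (c), and in (c) the new bag has size $1+|B_v|\le|B_u|\le\lambda$. Call a vertex \emph{live} while it lies in one of these bags. A vertex stops being live only when a set containing it is recorded, and Step~3 records all vertices that are still live. This proves the first claim.

Call an iteration of type (b) or (c) an \emph{overflow}. It begins with $|B_u|+|B_v|\ge\lambda+1$, so $B_v$ and $B_u\setminus\{u\}$ together have at least $\lambda$ vertices. The vertices that stop being live are those of $B_v$ in (b) and those of $B_u\setminus\{u\}$ in (c). In either case this set is at least as large as the other, so it has at least $\ceil{\lambda/2}$ vertices.

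If $\lambda<n$, a cover needs at least two sets, so there are $m-1\ge1$ overflows. When the last one begins, at least $\lambda+1$ vertices are live and at least $(m-2)\ceil{\lambda/2}$ are not. This is~\eqref{eq:count}.
\end{proof}

We can now prove the approximation theorem.

\begin{theorem}\label{thm:approx}
Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, and let $1\le\lambda\le n$. Algorithm~\ref{alg} can be implemented in time $O(|E|)$. For every profile $S$ in which the defender plays its output, and every equilibrium $S^*$,
\[
\DR(G,S)\le\Bigl(2-\frac2n\Bigr)\DR(G,S^*)\le\Bigl(2+\frac{\lambda-3}{n}\Bigr)\DR(G,S^*).
\]
\end{theorem}

\begin{proof}
We have $m\lambda\le2(n-1)$. For $\lambda<n$ this follows from~\eqref{eq:count} and $\ceil{\lambda/2}\ge\lambda/2$, and for $\lambda=n$ there is no overflow, so $m=1$. The list covers $V$, so $p_v\ge1/m$ for all $v$. By Lemma~\ref{lem:value} and~\eqref{eq:avg},
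\[
\DR(G,S)\le m\le\Bigl(2-\frac2n\Bigr)\frac n\lambda\le\Bigl(2-\frac2n\Bigr)\frac1{p^*(G)}=\Bigl(2-\frac2n\Bigr)\DR(G,S^*).
\]
The second inequality of the theorem holds because $\lambda\ge1$.

For the running time, find $T$ by breadth-first search in time $O(|E|)$. Delete the non-root vertices in reverse order of discovery, so that each is a leaf when its turn comes. Store the bags as linked lists with their sizes. Then (a) takes constant time, and (b), (c) and Step~3 take time $O(\lambda)$. To extend a recorded set, search outwards from it in $T$ and stop as soon as it has $\lambda$ vertices. Every edge inspected is one of the at most $\lambda-1$ edges of $T$ inside the final set, so this also takes time $O(\lambda)$, including erasing the search marks. The total is $O(|E|+n+m\lambda)=O(|E|)$.
\end{proof}

The proof also shows that $\frac1m\le p^*(G)\le(2-\frac2n)\frac1m$, so $1/m$ approximates $p^*(G)$ within the same factor.

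\begin{remark}
If only the factor $2+\frac{\lambda-3}{n}$ is wanted, Steps~2 and~3 can be replaced by tour splitting~\cite{FHK}. A closed walk that traverses each edge of $T$ twice has $2n-2$ positions and visits every vertex. Cut it into $m=\ceil{\frac{2n-2}{\lambda}}\le\frac{2n+\lambda-3}{\lambda}$ blocks of at most $\lambda$ consecutive positions. The vertex sets of the blocks are connected and cover $V$, so Step~4 and the proof above apply with this bound on $m$. The count is weaker than~\eqref{eq:count}: for $\lambda=3$ it is about $2n/3$, whereas~\eqref{eq:count} gives $\floor{n/2}$.
\end{remark}

\section{The exact Price of Defense}

Inequality~\eqref{eq:count} also describes a worst network: start from a path with $\lambda+1$ vertices, and attach to a middle vertex as many paths of $\ceil{\lambda/2}$ new vertices as possible.

\begin{theorem}\label{thm:pod}
For $1\le\lambda<n$, the Price of Defense of connected graphs with $n$ vertices is
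\[
\PoD(\lambda)=2+\floor{\frac{n-\lambda-1}{\ceil{\lambda/2}}}=
\begin{cases}
\floor{2(n-1)/\lambda} & \text{if $\lambda$ is even,}\\[2pt]
\floor{2n/(\lambda+1)} & \text{if $\lambda$ is odd.}
\end{cases}
\]
For $\lambda=n$ it is $1$.
\end{theorem}

\begin{proof}
For $\lambda=n$ every attacker is caught. Let $\lambda<n$, and put $\sigma=\ceil{\lambda/2}$ and $M=2+\floor{(n-\lambda-1)/\sigma}$. Substituting $\lambda=2\sigma$ or $\lambda=2\sigma-1$ gives the two closed forms of $M$.

\textbf{Upper bound.} By Lemma~\ref{lem:cover}, every connected graph $G$ with $n$ vertices is covered by a list of at most $M$ $\lambda$-subgraphs. Hence $p^*(G)\ge1/M$, and the equilibrium ratio is at most $M$ by Lemma~\ref{lem:value}.

\textbf{Lower bound.} Form a tree $G$ from $M$ paths that share one end and are otherwise disjoint. Give $M-1$ of them $\sigma$ edges each, and give the last one $\lambda-\sigma$ edges (for $\lambda=1$ it is just the shared vertex). This uses $(M-2)\sigma+\lambda+1\le n$ vertices. Lengthen the first path until there are exactly $n$.

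The $M$ outer ends of the paths are at pairwise distance at least $\lambda$, so no $\lambda$-subgraph contains two of them. Under any defense strategy their probabilities $p_v$ therefore sum to at most $1$. Hence $p^*(G)\le1/M$, and the equilibrium ratio is at least $M$ by Lemma~\ref{lem:value}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ADMS}
E.~C. Akrida, A.~Deligkas, T.~Melissourgos and P.~G. Spirakis.
Connected subgraph defense games. arXiv:1906.02774, June 2019.
Journal version: \emph{Algorithmica} 83(11):3403--3431, 2021.
Statement numbers and comparisons refer to the arXiv version.

\bibitem{ABLP}
S.~Alpern, T.~Bui, T.~Lidbetter and K.~Papadaki.
Continuous patrolling games. arXiv:2008.07369, 2020.

\bibitem{AMP}
S.~Alpern, A.~Morton and K.~Papadaki.
Patrolling games. \emph{Operations Research} 59(5):1246--1257, 2011.

\bibitem{EGKRS}
G.~Even, N.~Garg, J.~K\"onemann, R.~Ravi and A.~Sinha.
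Min--max tree covers of graphs. \emph{Operations Research Letters} 32(4):309--315, 2004.

\bibitem{FHK}
G.~N. Frederickson, M.~S. Hecht and C.~E. Kim.
Approximation algorithms for some routing problems. \emph{SIAM Journal on Computing} 7(2):178--193, 1978.

\bibitem{KS}
M.~R. Khani and M.~R. Salavatipour.
Improved approximation algorithms for the min-max tree cover and bounded tree cover problems. \emph{Algorithmica} 69(2):443--460, 2014.

\bibitem{KM}
S.~Kundu and J.~Misra.
A linear tree partitioning algorithm. \emph{SIAM Journal on Computing} 6(1):151--154, 1977.

\bibitem{MMPPS}
M.~Mavronicolas, L.~Michael, V.~G. Papadopoulou, A.~Philippou and P.~G. Spirakis.
The price of defense. In \emph{Mathematical Foundations of Computer Science (MFCS)}, pages 717--728, 2006.

\bibitem{Nash}
J.~F. Nash.
Non-cooperative games. \emph{Annals of Mathematics} 54(2):286--295, 1951.

\end{thebibliography}

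\end{document}
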